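# How Much the Ordered Performance Curve Can Help in Quantifying Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract** A heuristic design can be certified to lie in the top fraction $p$ of a search space by ranking its noisy performance among $N$ uniform samples. Shen, Zhao and Jia proved that beating all the samples certifies $p=113.9/N$ at error level 0.05. They asked how knowledge of the type of the Ordered Performance Curve (OPC) and of the noise level could improve the method. We determine what the OPC is worth, for continuous, strictly increasing OPCs and additive i.i.d. noise of unknown distribution. Let $p<1/2$, let the error level be $\beta_0<1/e$, and put $s=\beta_0p(N+1)$. For every OPC, even one known exactly, the largest safe rank threshold lies between $\lfloor s\rfloor$ and an explicit integer $T\le es$. For every OPC that is concave over the top fraction $2p$, it is $T$ or $T-1$. Read the five OPC types as convexity classes and let $N\ge500$. Then 113.9 can be replaced by 9.1 but not by 9 for the Neutral, Bell and Steep types, by 20 but not by 19.9 for the Flat and U-Shaped types, and by 7.3 for no OPC at all. These limits persist when the standard deviation of the noise is known and exceeds an explicit value. We also bound the power of every test, rank-based or not, that is valid for all Neutral OPCs and all noise levels.

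**Keywords** Ordinal Optimization · Heuristic · Hypothesis Testing · Ordered Performance Curve · Least favorable noise

## Key notations

| Symbol | Meaning |
|---|---|
| $\Theta=[0,1]$ | The search space, with each design labeled by its rank fraction |
| $N$ | The number of uniform samples |
| $p$ | The good enough fraction, written $n\%$ in Shen et al. (2010) |
| $\theta_H$ | The heuristic design |
| $J,\ \hat J,\ W$ | True performance, observed performance and noise |
| $\beta_0$ | The allowed probability of a Type II error |
| $\psi_t(y)$ | $P\{\mathrm{Bin}(N,y)<t\}$ |
| $M_t$ | $\max_{0\le y\le1}y\psi_t(y)$ |
| $\mathcal E_t(J)$ | The Type II error of threshold $t$ under the worst noise |
| $t^*(J)$ | The largest $t$ with $\mathcal E_t(J)\le\beta_0$ |

## 1 Introduction

Designs for discrete event dynamic systems are often produced by heuristics and evaluated by short, noisy simulations. Ordinal Optimization (OO) measures a design by its rank in the search space (Ho et al. 1992, 2007). Shen et al. (2010) turned this measure into a test. They draw $N$ designs uniformly, and accept the heuristic design as belonging to the top fraction $p$ if it is observed to beat the $t$-th best of them. A Type II error is the acceptance of a design outside the top fraction $p$.

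Without noise, the test with $t=1$ certifies about $p=3/N$ at level 0.05. For arbitrary additive i.i.d. noise with a continuous density, their Theorem 1 certifies $p=113.9/N$. For larger $t$ they simulate uniform noise. The safe threshold turns out to depend on the Ordered Performance Curve (OPC), and not to be monotone in the noise level. They leave two questions open. What can serve as a conservative noise, if large noise cannot? And how can the type of the OPC and the noise level be used to improve the test?

We approach both questions by fixing the OPC and maximizing the error over the noise. Our main results are the following.

1. No OPC allows a threshold above an explicit integer $T$, and every OPC that is concave over the top fraction $2p$ allows $T-1$. Once this concavity is known, complete knowledge of the curve is worth at most one more rank position.
2. For $t=1$ and a convex OPC, it suffices to consider noise on a lattice. For the Neutral OPC, the worst error is asymptotic to $\kappa/(Np)$ as $p\to0$ and $Np\to\infty$. Here $\kappa$ is given by a discrete variational problem, and $0.453<\kappa<0.455$. The same constant governs the Bell and Steep types.
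3. No test that is valid for all Neutral OPCs and all noise levels can accept a design of rank fraction $\alpha\in(0,p)$ on such an OPC with probability above $\beta_0\lceil p/\alpha\rceil$. This holds for every $N$, even if the test uses the observed values.

Table 1 gives the consequences for the constant 113.9.

**Table 1** Values of $c$ for the rule "beating all $N$ samples certifies $p=c/N$", with $\beta_0=0.05$ and $N\ge500$

| Knowledge of the OPC | Valid | Not valid |
|---|---|---|
| None, or type Flat, or type U-Shaped | 20 | 19.9 |
| Type Neutral, or Bell, or Steep | 9.1 | 9 |
| The whole curve, whichever it is | 20 | 7.3 |

The value 20 is elementary: it comes from evaluating the integral in Eq. 59 of Shen et al. (2010) instead of estimating it. We use it as the baseline.

Several other works study noisy ranks with different aims. Chin et al. (2021) bound the probability that the observed best samples include a good design, which concerns selection rather than the certification of a given design. Zheng et al. (2026) pass from observed responses to a latent variable by Markov's inequality, given a class of response laws. This produces a product of two levels, as in our baseline. Drugov and Ryvkin (2025) find a least favorable noise for the effort of identical agents in a tournament, under an entropy constraint. We know of no earlier determination of the worst noise for a given OPC or OPC type. The standard tools that we borrow are credited where they are used.

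Section 2 collects background and Section 3 states the extremal problem. Section 4 presents the results, Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminary

### 2.1 Brief overview of Ordered Performance Curves

As in the experiments of Shen et al. (2010, Section 4.2.1), we take $\Theta=[0,1]$ and label each design by its rank fraction. Smaller performance is better. Throughout, an OPC is a continuous, strictly increasing function $J:[0,1]\to\mathbb R$.

OO distinguishes five types of OPC according to where the designs are abundant (Lau and Ho 1997). We read them as the following shape classes.

1. Flat: $J$ is convex.
2. U-Shaped: $J$ is convex on $[0,1/2]$ and concave on $[1/2,1]$.
3. Neutral: $J$ is affine.
4. Bell: $J$ is concave on $[0,1/2]$ and convex on $[1/2,1]$.
5. Steep: $J$ is concave.

Convexity and concavity are not required to be strict, so a Neutral OPC belongs to every class. We write

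$$r=J(1)-J(0),\qquad \Delta=J(p)-J(0).$$

The *noise level* is the standard deviation of the noise divided by $r$. The customary small, medium and large noises of OO have levels of about 0.29, 0.58 and 1.44.

### 2.2 Brief overview of the binomial tail

For $1\le t\le N$, let $X_t$ be the $t$-th smallest of $N$ independent uniform variables on $[0,1]$. Then $\psi_t(y)=P\{X_t>y\}$, and $X_t$ has mean $t/(N+1)$ and density

$$f_t(y)=-\psi_t'(y)=t\binom Nt y^{t-1}(1-y)^{N-t}.\tag{1}$$

The number $M_t=\max_y y\psi_t(y)$ is the average outgoing quality limit of acceptance sampling (Dodge and Romig 1941). Let $y_t$ attain it. In the next lemma, the two bounds involving $e$ are classical facts about increasing hazard rates (see Barlow and Marshall 1964).

**Lemma 1**

(a) $\psi_t(y_t)\ge1/e$.

(b) $(N+1)M_t\ge\max\{t/e,\ t(1-t^{-1/3})^2\}$.

(c) $M_{t+1}\ge(1+1/t)M_t$ for $t<N$.

## 3 Problem formulation

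The following assumptions hold throughout.

1. $0<p<1/2$, $0<\beta_0<1/e$ and $1\le t\le N$.
2. The design $\theta_H$ is fixed, and the $N$ samples are independent and uniform on $\Theta$.
3. Each of these $N+1$ designs is observed once, as $\hat J=J+W$. The noises are i.i.d. and independent of the samples.

We call a noise *admissible* if it has a continuous density, as Shen et al. (2010) require.

The hypotheses are $H_0:\theta_H<p$ and $H_1:\theta_H\ge p$. The test with threshold $t$ accepts $H_0$ when $\hat J(\theta_H)$ is smaller than the $t$-th smallest observation among the samples. Under $H_1$, acceptance is most likely at $\theta_H=p$. We denote its probability there by $P_t(J,W)$.

Let $U$ be uniform on $[0,1]$, and put

$$K(d)=P\{J(U)\le J(p)+d\},\qquad G(w)=E\,K(w-W).$$

The function $K$ is nondecreasing and uniformly continuous, with $K(0)=p$ and $K(-\Delta)=0$. If the heuristic design receives noise $w$, each sample is observed to be at least as good with probability $G(w)$. Hence, for any noise distribution,

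$$P_t(J,W)=E\,\psi_t(G(W)).\tag{2}$$

Our problem is to find

$$\mathcal E_t(J)=\sup_{W\text{ admissible}}P_t(J,W),\qquad t^*(J)=\max\{t:\mathcal E_t(J)\le\beta_0\}.$$

The maximum of an empty set is taken to be 0. Thus $t^*(J)$ is the best threshold available to a user who knows $J$ exactly but does not know the noise distribution.

The next lemma allows us to use noise with atoms, and to prescribe the noise level.

**Lemma 2** For any noise $W$, $P_t(J,W)\le\mathcal E_t(J)$. If $W$ has level less than $\sigma$, then $P_t(J,W)$ is a limit of values $P_t(J,W_n)$, where each $W_n$ is admissible, has mean zero and has level exactly $\sigma$.

The continuum model is not essential for Eq. 2. Suppose a finite search space has performances $J(i/|\Theta|)$, $1\le i\le|\Theta|$, and $p|\Theta|$ is an integer. Then $K$ changes by at most $1/|\Theta|$. Since $f_t\le N$, the error probability changes by at most $N/|\Theta|$.

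## 4 Limits of quantifying heuristics by Hypothesis Testing

### 4.1 When only the observed rank is used

Define

$$s=\beta_0p(N+1),\qquad T=\max\{t:M_t\le\beta_0p\},\qquad A_t=\int_0^1\psi_t(pu)\,du.$$

None of these depends on the OPC.

#### 4.1.1 Any OPC, any threshold

**Theorem 1**

**Assumptions:** Those of Section 3.

**Conclusion:**

(i) For every OPC $J$,
$$\min\Big\{\frac{M_t}p,\frac1e\Big\}\le\mathcal E_t(J)\le A_t\le\frac t{(N+1)p}.\tag{3}$$

(ii) For every OPC $J$, $\lfloor s\rfloor\le t^*(J)\le T\le es$. Moreover, $T/s\to1$ as $s\to\infty$.

(iii) The supremum of $\mathcal E_t(J)$ over the Flat OPCs equals $A_t$. So does the supremum over the U-Shaped OPCs.

The lower bound comes from a noise that gives each design, with probability $a$, an advantage of size $\Delta$. A heuristic design at rank $p$ that receives this advantage loses only to better designs that also receive it. These form a fraction $ap$ of the samples, whatever the OPC is.

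#### 4.1.2 Concave OPC, any threshold

We next show that this two-point noise is almost the worst one when the OPC is concave near the top. Define

$$h(z)=z\psi_t(z)+\int_z^p\psi_t(2y)\,dy,\qquad C_t=\frac1p\max_{0\le z\le p}h(z).\tag{4}$$

**Theorem 2**

**Assumptions:** Those of Section 3, and $J$ is concave on $[0,2p]$. This covers all Neutral and Steep OPCs, and all Bell OPCs if $p\le1/4$.

**Conclusion:**

(i) $\mathcal E_t(J)\le C_t$, and $C_t$ is the supremum of $\mathcal E_t$ over the OPCs that are concave on $[0,2p]$.

(ii) $C_t\le(1+1/t)M_t/p$.

(iii) $T-1\le t^*(J)\le T$.

The upper bound comes from looking at noise values in pairs. Concavity gives $K(d)+K(-d)\ge2p$. So whatever one noise value gains against another is paid back when their roles are exchanged.

Part (iii) supplies a conservative threshold that needs no estimate of the noise. The threshold $T-1$ is safe for every admissible noise and every OPC in the class. The threshold $T+1$ is unsafe for every OPC, inside or outside the class.

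#### 4.1.3 The heuristic design beats all the samples

For $t=1$, Theorems 1 and 2 place $Np\,\mathcal E_1(J)$ roughly between $1/e$ and $1/2$ for a concave OPC. The sharp constant for the concave types is

$$\kappa=\sup\Big\{\sum_{k=1}^n(b_k-b_{k-1})e^{-(b_1+\dots+b_k)}:\ n\ge1,\ 0=b_0\le b_1\le\dots\le b_n\Big\}.\tag{5}$$

**Theorem 3**

**Assumptions:** Those of Section 3, and $t=1$.

**Conclusion:**

(i) If $J$ is convex, $\mathcal E_1(J)$ equals the supremum of $P_1(J,W)$ over noises supported on the integer multiples of $\Delta$.

(ii) If $J$ is concave on $[0,q]$ and $R=\lfloor q/p\rfloor\ge2$, then
$$\mathcal E_1(J)\le\frac{\kappa+e^{1-\kappa R}}{Np}.\tag{6}$$

(iii) If $J$ is Neutral, then $Np\,\mathcal E_1(J)\to\kappa$ as $p\to0$ and $Np\to\infty$. Also, $0.453<\kappa\le0.4548$.

(iv) Let $\beta_0=0.05$ and $N\ge500$. For $p=9.1/N$, every Neutral, Bell or Steep OPC has $\mathcal E_1(J)\le\beta_0$. For $p=9/N$, every Neutral OPC has $\mathcal E_1(J)>\beta_0$.

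The harmful noise acts on the scale $\Delta$ of the good designs, rather than on the scale of the whole performance range. This suggests why large noise is not a conservative choice. It also lets us show that knowing the noise level does not remove the lower bounds.

**Corollary 1**

**Assumptions:** The supremum defining $\mathcal E_t$ is restricted to admissible noise with mean zero and a prescribed level $\sigma$.

**Conclusion:**

(a) Parts (i) and (ii) of Theorem 1, and part (iii) of Theorem 2, still hold for each $J$ with $\sigma>\Delta/(2r)$. This includes every OPC if $\sigma>1/2$, and every convex OPC if $\sigma>p/2$.

(b) Part (iii) of Theorem 1 still holds for every $\sigma>0$.

(c) Part (iv) of Theorem 3 still holds for every $\sigma>18/N$.

### 4.2 When the observed values are used

One might hope to remove the factor $\beta_0$ in the threshold $\lfloor s\rfloor$ by estimating the noise from the observed values. This is impossible if only the type of the OPC is known.

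**Theorem 4**

**Assumptions:** Those of Section 3. A test, possibly randomized, is any measurable function of the $N+1$ observations. Its Type II error is at most $\beta_0$ for every Neutral OPC, every admissible noise of any level, and every $\theta_H\ge p$.

**Conclusion:** For every Neutral OPC, every admissible noise and every $\theta_H=\alpha<p$,

$$P\{\text{the test accepts }H_0\}\le\beta_0\min\big\{\lceil p/\alpha\rceil,\ e\lceil(N+1)p\rceil\big\}.\tag{7}$$

The first term is omitted if $\alpha=0$.

Each of the five types contains the Neutral OPCs, so the theorem applies to any test that is valid for a whole type. Take $\beta_0=0.05$. On a Neutral OPC, a design must then lie in the top fraction $p/19$ to be accepted with probability above 0.95. This is so however large $N$ is and however small the actual noise is.

## 5 Examples

### *Example 1* Thresholds for 1,000 samples

Table 2 comes from evaluating $A_t$, $M_t$ and $C_t$ numerically. In each column $C_T<0.05$, so Theorem 2(i) shows that $T$ itself is safe.

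**Table 2** Largest safe thresholds for $N=1000$ and $\beta_0=0.05$

| | $p=5\%$ | $p=10\%$ | $p=20\%$ |
|---|---|---|---|
| No noise (Shen et al. 2010) | 39 | 85 | 179 |
| Safe for all Flat, or for all U-Shaped, OPCs | 2 | 5 | 10 |
| $t^*(J)=T$ for each Neutral, Bell or Steep OPC | 4 | 8 | 15 |
| $C_T$ | 0.042 | 0.046 | 0.047 |

Take $p=10\%$ and any OPC. Let the noise be 0 with probability 0.065 and $\Delta$ otherwise. Threshold 9 then has error at least $0.065\,\psi_9(0.0065)>0.051$. This noise has level below 0.25. By Lemma 2, threshold 9 is therefore unsafe at each of the three customary noise levels.

At those three levels, 14 of the 15 simulated thresholds in Table 2 of Shen et al. (2010) exceed 8, and the largest is 30. Those thresholds rely on the uniform shape of the simulated noise. The OPC and the noise level alone cannot justify them.

### *Example 2* A nearly worst noise for the Neutral OPC

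Let $J(\theta)=\theta$, $N=1000$ and $p=0.9\%$. Let the noise take the values $p,2p,3p,4p,5p$ with probabilities proportional to

$$0.43,\quad0.76,\quad0.91,\quad1,\quad5.9.$$

By Eq. 14 in the Appendix, a design at rank $p$ beats all the samples with probability above 0.0502. So beating 1,000 samples does not certify the top 0.9%. By Theorem 3 it does certify the top 0.91% on every Neutral, Bell or Steep OPC. The earlier guarantee, which needs no assumption on the OPC, is the top 12%.

## 6 Conclusions

Under additive i.i.d. noise of unknown distribution, knowledge of the OPC raises the safe threshold from $\lfloor s\rfloor$ to at most $T\le es$. Concavity near the top already gives $T-1$. When the heuristic design beats all the samples, the five types fall into two groups, with worst errors of about $1/(Np)$ and $\kappa/(Np)$. The standard deviation of the noise adds nothing to the thresholds and constants covered by Corollary 1.

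We have not treated the case in which the shape of the noise is also known, for example to be Gaussian. Repeated evaluations of one design also lie outside our model. Our lower bounds do not exclude larger gains from either source.

# Appendix A Proofs

We write $\psi=\psi_t$, $f=f_t$ and $X=X_t$ when $t$ is fixed. If $w$ is the quantile function of $W$, Eq. 2 becomes

$$P_t(J,W)=\int_0^1\psi(\ell(u))\,du,\qquad\ell(u)=\int_0^1K(w(u)-w(v))\,dv.\tag{8}$$

The function $\ell$ is nondecreasing.

## A.1 Proof of Lemma 1

The density $f$ is log-concave, so $\Lambda=-\ln\psi$ is convex on $[0,1)$, with $\Lambda(0)=0$. The maximizer $y_t$ is interior, so

$$y_tf(y_t)=\psi(y_t).\tag{9}$$

Hence $\Lambda(y_t)\le y_t\Lambda'(y_t)=1$, which is (a).

Since $\psi(X)$ is uniform, Jensen's inequality gives $\Lambda(EX)\le E\Lambda(X)=1$. Thus $M_t\ge EX/e$. Also $\operatorname{Var}X\le t/(N+1)^2$. At $y=(t-t^{2/3})/(N+1)$, Chebyshev's inequality gives $\psi(y)\ge1-t^{-1/3}$. This proves (b).

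By Eq. 1, $\psi_{t+1}(y)=\psi_t(y)+yf_t(y)/t$. Taking $y=y_t$ and using Eq. 9 gives (c). $\square$

## A.2 Proof of Lemma 2

Suppose $W_n\to W$ in probability. Since $K$ is bounded and uniformly continuous, the corresponding functions $G_n$ converge uniformly to the continuous function $G$. So $G_n(W_n)\to G(W)$ in probability, and $P_t(J,W_n)\to P_t(J,W)$ by Eq. 2.

Take $W_n=W+\zeta/n+c_n\xi_n$. Here $\zeta$ is standard normal, $\xi_n$ is Bernoulli with mean $1/n$, and the three summands are independent. For any constants $c_n$, the noise $W_n$ is admissible and converges to $W$ in probability.

The choice $c_n=0$ gives the first statement. For the second, choose $c_n$ for large $n$ so that the level is $\sigma$. Then subtract the mean, which does not change $P_t$. $\square$

## A.3 Proof of Theorem 1

(i) For $v\le u$ we have $K(w(u)-w(v))\ge p$. So $\ell(u)\ge pu$, and Eq. 8 gives $P_t\le A_t\le EX/p$.

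Now let $W=0$ with probability $a$ and $W=\Delta$ otherwise. Then $G(0)=aK(0)+(1-a)K(-\Delta)=ap$, so

$$P_t(J,W)\ge a\psi(ap).\tag{10}$$

If $y_t\le p$, take $a=y_t/p$ to obtain $M_t/p$. Otherwise take $a=1$ to obtain $\psi(p)\ge\psi(y_t)\ge1/e$. Lemma 2 completes Eq. 3.

(ii) If $t\le s$, Eq. 3 gives $\mathcal E_t\le\beta_0$. If $t>T$, it gives $\mathcal E_t>\beta_0$, because $\beta_0<1/e$. If $T\ge1$, Lemma 1(b) gives $T\le es$ and $T(1-T^{-1/3})^2\le s$. Together with $T\ge\lfloor s\rfloor$, the last inequality gives $T/s\to1$.

(iii) For $0<\delta<1$, let $J_\delta$ have slope $\delta^2$ on $[0,p]$ and slope 1 on $[p,1]$. This OPC is both Flat and U-Shaped. Let $w(u)=\delta u$. As $\delta\to0$, $K(\delta d)$ tends to 0 for $d<0$ and to $p$ for $d>0$. By bounded convergence, $\ell(u)\to pu$ and $P_t\to A_t$. Apply Lemma 2. $\square$

The first and last rows of Table 1 follow from

$$A_1=\frac{1-(1-p)^{N+1}}{(N+1)p},\qquad\frac{M_1}p\ge\frac1{e(N+1)p}.$$

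For $N\ge500$, the first quantity is below 0.05 at $p=20/N$ and above 0.05 at $p=19.9/N$. The second is above 0.05 at $p=7.3/N$.

## A.4 Proof of Theorem 2(i)

We combine a weak majorization inequality (see Marshall et al. 2011) with a convex majorant of $\psi$. The majorant is the tangent-line construction used for S-shaped objectives in the theory of persuasion (Dworczak and Martini 2019; Kolotilin et al. 2022).

*Step 1: a constraint on $\ell$.* Since $J$ is concave on $[0,2p]$, the distribution function of $J(U)$ is convex on $(-\infty,J(2p)]$. For $d\ge0$ it follows that

$$K(d)+K(-d)\ge2p.$$

Indeed, this is convexity if $J(p)+d\le J(2p)$, and otherwise $K(d)\ge2p$. Symmetrizing the double integral below gives

$$\int_0^u\ell(v)\,dv\ge\int_0^u\!\!\int_0^uK(w(v)-w(v'))\,dv'\,dv\ge pu^2.\tag{11}$$

*Step 2: majorization.* Let $\varphi$ be convex, nonincreasing and Lipschitz on $[0,1]$. Put $c(u)=-\varphi'(\ell(u))$, using the right derivative, or the left derivative at 1. Then $c$ is bounded, nonnegative and nonincreasing. By convexity,

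$$\varphi(\ell(u))-\varphi(2pu)\le-c(u)\big(\ell(u)-2pu\big).$$

Each set $\{u:c(u)>x\}$ is an initial interval. By Eq. 11, the integral of $\ell(u)-2pu$ over it is nonnegative. Integrating over $x>0$, we obtain

$$\int_0^1\varphi(\ell(u))\,du\le\int_0^1\varphi(2pu)\,du.\tag{12}$$

*Step 3: the majorant.* We have

$$h'(z)=\int_z^{2z}\big(f(v)-f(z)\big)\,dv.$$

If $t=1$, then $f$ is nonincreasing. So $h$ is largest at 0 and $\psi$ is convex. Equation 12 with $\varphi=\psi$ gives $P_1\le C_1$.

Let $t\ge2$. Then $f$ is strictly increasing up to its mode $y_0=(t-1)/(N-1)$ and strictly decreasing after it. Let $z$ maximize $h$ on $[0,p]$. Since $h'>0$ just to the right of 0, we have $z>0$ and $h'(z)\ge0$, with equality if $z<p$. In particular $z<y_0$.

Let $L(y)=\psi(z)-f(z)(y-z)$ be the tangent at $z$. Then

$$L(y)-\psi(y)=\int_z^y\big(f(v)-f(z)\big)\,dv.$$

This is nonnegative for $y\le z$. On $[z,2z]$ the integrand changes sign at most once, from positive to negative, and the integral is nonnegative at both ends. Hence $L\ge\psi$ on $[0,2z]$.

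Set $\varphi=L$ on $[0,2z]$, and extend it as follows.

- If $z=p$, let $\varphi$ be constant on $[2p,1]$.
- If $z<p$, let $\varphi=\psi$ on $[2z,1]$. Here $h'(z)=0$ gives $L(2z)=\psi(2z)$, $f(2z)<f(z)$ and $2z>y_0$.

In both cases $\varphi$ is convex, nonincreasing and Lipschitz, and $\varphi\ge\psi$. Since $\int_0^zL(2y)\,dy=z\psi(z)$, Eqs. 8 and 12 give

$$P_t(J,W)\le\frac1p\int_0^p\varphi(2y)\,dy=\frac{h(z)}p=C_t.$$

*Step 4: sharpness.* For any $t$, let $z$ maximize $h$ and put $a=z/p$. Let $J_\delta$ have slope $\delta^2$ on $[0,2p]$ and slope 1 on $[2p,1]$. Let $w(u)=\delta(u-a)_+$.

As $\delta\to0$, $K(\delta d)$ tends to $0$, $p$ or $2p$ according as $d<0$, $d=0$ or $d>0$. So $\ell(u)\to pa$ for $u\le a$, and $\ell(u)\to2pu$ for $u>a$. Thus $P_t\to h(z)/p$, and Lemma 2 applies. $\square$

## A.5 Proof of Theorem 2(ii) and (iii)

For $t=1$, Lemma 1(b) gives $pC_1=h(0)\le1/(2(N+1))\le2M_1$.

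Let $t\ge2$, and let $z$ be as in Step 3. If $z=p$, then $pC_t=p\psi(p)\le M_t$. So assume $z<p$. Then $y_0<2z<1$, and therefore $t<N$.

Let $Z$ have the conditional distribution of $X/z-2$ given $X>2z$, and put $\mu=EZ$. Both $z\psi(z)$ and $2z\psi(2z)$ are at most $M_t$. Hence

$$pC_t\le z\psi(z)+\frac12\int_{2z}^1\psi(y)\,dy=z\psi(z)+\frac\mu2\,z\psi(2z)\le\Big(1+\frac\mu4\Big)M_t.$$

It remains to prove $\mu\le4/t$.

Put $m=t-1$ and write

$$\frac{f(zv)}{f(z)}=v^me^{g(v)},\qquad g(v)=(N-t)\ln\frac{1-zv}{1-z}.$$

The function $g$ is concave with $g(1)=0$, so $g(v)\ge(v-1)g'(2)$ on $[1,2]$. The condition $h'(z)=0$ says that $\int_1^2v^me^{g(v)}\,dv=1$. By Jensen's inequality,

$$0\ge\int_1^2\big(m\ln v+g(v)\big)\,dv\ge m(2\ln2-1)+\tfrac12g'(2).$$

Since $2(2\ln2-1)>3/4$, we obtain $g'(v)\le-3m/4$ for $2\le v<1/z$.

The density $\rho$ of $Z$ is proportional to $(2+x)^me^{g(2+x)}$ on $[0,1/z-2]$, and it vanishes at the right endpoint. We integrate by parts and then use the concavity of $x/(2+x)$:

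$$1=-\int x\rho'(x)\,dx=E\Big[Z\Big(-g'(2+Z)-\frac m{2+Z}\Big)\Big]\ge m\mu\Big(\frac34-\frac1{2+\mu}\Big).$$

The last expression is strictly increasing in $\mu\ge0$. At $\mu=4/(m+1)$ it equals

$$\frac{m^2+7m}{m^2+4m+3},$$

which is at least 1 for $m\ge1$. So $\mu\le4/t$, and (ii) is proved.

For (iii), Theorem 1 gives $t^*(J)\le T$. The lower bound is trivial if $T\le1$. Otherwise take $t=T-1$. Parts (i) and (ii) and Lemma 1(c) give

$$\mathcal E_t(J)\le\Big(1+\frac1t\Big)\frac{M_t}p\le\frac{M_T}p\le\beta_0.\qquad\square$$

## A.6 Rounding the noise, and proof of Theorem 3(i)

We round all noise values using one common random shift. This device is familiar from dependent randomized rounding (Bertsimas et al. 1999).

**Lemma 3** Let $k:\mathbb R\to[0,1]$ be continuous, and concave on each interval $[j,j+1]$ with $j\in\mathbb Z$. Let $\varphi$ be continuous, convex and nonincreasing on $[0,1]$. For a noise $W$ with independent copy $W'$, put

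$$\Phi(W)=E\,\varphi\big(E[k(W-W')\mid W]\big).$$

Then some integer-valued noise $\tilde W$ satisfies $\Phi(\tilde W)\ge\Phi(W)$.

*Proof* Let $\eta$ be uniform on $[0,1)$. For real $x$ and $x'$, the difference $\lfloor x+\eta\rfloor-\lfloor x'+\eta\rfloor$ has mean $x-x'$. Its only possible values are $\lfloor x-x'\rfloor$ and $\lceil x-x'\rceil$. By concavity on the interval between them,

$$E_\eta\,k\big(\lfloor x+\eta\rfloor-\lfloor x'+\eta\rfloor\big)\le k(x-x').$$

Jensen's inequality and the monotonicity of $\varphi$ now give

$$E_\eta\,\varphi\Big(E_{W'}\,k\big(\lfloor x+\eta\rfloor-\lfloor W'+\eta\rfloor\big)\Big)\ge\varphi\big(E_{W'}\,k(x-W')\big).$$

Averaging over $x=W$ yields $\int_0^1\Phi(\lfloor W+\eta\rfloor)\,d\eta\ge\Phi(W)$. So some fixed $\eta$ works. $\square$

Multiplying $J$ and $W$ by the same positive constant does not change $P_1$, so we may assume $\Delta=1$. If $J$ is convex, then $K$ is zero on $(-\infty,-1]$ and concave on $[-1,\infty)$. Apply Lemma 3 with $k=K$ and $\varphi(y)=(1-y)^N$. Together with Lemma 2, this proves part (i). $\square$

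## A.7 Proof of Theorem 3(ii)

The distribution function of $J(U)$ is convex on $(-\infty,J(q)]$. It has a supporting line at $J(p)$, and the slope of that line is positive. After rescaling $J$ and $W$, we may assume that the slope is $p$. Beyond $J(q)$ the distribution function is at least $q\ge Rp$. Therefore

$$K(d)\ge p\min\{R,(1+d)_+\}\quad\text{for all }d.$$

The right side is affine between consecutive integers. Also $\psi_1(y)\le e^{-Ny}$. We apply Lemma 3 to these two functions, and write the masses of the resulting integer noise as $a_k/(Np)$. This gives

$$Np\,P_1(J,W)\le\sum_{k\in\mathbb Z}a_ke^{-B_k},\qquad B_k=\sum_{j\le k}a_j\min\{R,k-j+1\}.$$

It is enough to bound the sum over an arbitrary finite window of indices. Deleting the $a_j$ outside the window can only increase that partial sum.

So fix $n>R$, and let $S$ be the maximum of $\sum_{k=1}^na_ke^{-B_k}$ over the compact set

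$$a_1,\dots,a_n\ge0,\qquad a_1+\dots+a_n\le Np.$$

Take a maximizer. By shifting indices and padding with zeros, we may assume $a_1>0$. Put $v_k=a_ke^{-B_k}$ and $b_k=a_1+\dots+a_k$, with $b_k=0$ for $k\le0$. Then

$$B_k=b_k+b_{k-1}+\dots+b_{k-R+1}.$$

Decreasing $a_1$ is feasible, so the partial derivative in $a_1$ is nonnegative. Using also $v_1+\dots+v_j\le b_j$, we obtain

$$1\ge e^{-B_1}\ge\sum_k\min\{R,k\}\,v_k=\sum_{j=0}^{R-1}\sum_{k>j}v_k\ge RS-(b_1+\dots+b_{R-1}).$$

For $k>R$ it follows that $B_k\ge b_k+(b_1+\dots+b_{R-1})\ge b_k+RS-1$. Hence

$$\sum_{k>R}v_k\le e^{1-RS}\sum_k(b_k-b_{k-1})e^{-b_k}\le e^{1-RS}\int_0^\infty e^{-b}\,db=e^{1-RS}.$$

For $k\le R$ we have $B_k=b_1+\dots+b_k$, so $\sum_{k\le R}v_k\le\kappa$. Thus $S\le\kappa+e^{1-RS}$. Either $S\le\kappa$, or this inequality gives $S\le\kappa+e^{1-R\kappa}$. Equation 6 follows. $\square$

## A.8 Proof of Theorem 3(iii) and (iv)

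*Step 1: the lower bound.* We may take $J(\theta)=\theta$, so that $K(d)\le(p+d)_+$. Fix a sequence as in Eq. 5. Put $a_k=b_k-b_{k-1}$ and $B_k=b_1+\dots+b_k$, and suppose that $Np\ge b_n$ and $N\ge B_n$.

Let $W=kp$ with probability $a_k/(Np)$ for $1\le k\le n$, and let $W=(n+1)p$ otherwise. Then $G(kp)\le B_k/N$ for $k\le n$. Therefore

$$Np\,P_1(J,W)\ge\sum_{k=1}^na_k\Big(1-\frac{B_k}N\Big)^N\ge\sum_{k=1}^na_ke^{-B_k}\Big(1-\frac{B_k^2}N\Big).\tag{13}$$

The second inequality uses $e^x(1-x/N)^N\ge(1-x^2/N^2)^N\ge1-x^2/N$ for $0\le x\le N$. Equation 13, Lemma 2 and Eq. 6 with $q=1$ prove the limit in (iii).

For $(b_1,\dots,b_4)=(0.43,\ 1.19,\ 2.10,\ 3.10)$, direct evaluation gives

$$\sum a_ke^{-B_k}>0.4532,\qquad\sum a_ke^{-B_k}B_k^2<0.81.$$

So $\kappa>0.4532$. For this noise, whenever $Np\ge3.1$,

$$Np\,P_1(J,W)\ge0.4532-0.81/N.\tag{14}$$

*Step 2: a bound for the tail of a sequence.* Let $V_n(c)$ be the supremum of the sum in Eq. 5 over sequences of length $n$ that start from $b_0=c$ instead of 0. Then $V_0=0$ and

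$$V_{n+1}(c)=\sup_{b\ge c}e^{-b}\big(b-c+V_n(b)\big).$$

We claim that

$$V_n(c)\le0.405\,e^{-c}\quad\text{whenever }e^{-c}\le0.546.\tag{15}$$

Assume this for $n$, and put $y=e^{c-b}$. Then

$$e^cV_{n+1}(c)\le\sup_{0<y\le1}\big(-y\ln y+0.2212\,y^2\big).$$

The function on the right is concave on $(0,1]$. At $y=0.449$ its value is below 0.4042, and its derivative has absolute value below 0.0007. By the tangent bound it stays below 0.405. This proves Eq. 15.

*Step 3: the upper bound on $\kappa$.* Put $\kappa_0=0.4548$. We show by induction on $n$ that every sum in Eq. 5 is at most $\kappa_0$. For $n=1$ the sum is at most $1/e$.

For $n\ge2$, put $y=e^{-b_2}$. Let $Q$ be the sum for the sequence with $b_1$ deleted, so that $Q\le\kappa_0$ by induction. The sum for the full sequence equals

$$e^{-b_1}\big(b_1(1-y)+Q\big).$$

If $1-y\le\kappa_0$, this is at most $\kappa_0(1+b_1)e^{-b_1}\le\kappa_0$.

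Otherwise $y<0.546$, and Eq. 15 gives

$$Q\le y\big(b_2+V_{n-2}(b_2)\big)\le-y\ln y+0.405\,y^2.$$

We need $Q\le\kappa_0e^{b_1}-b_1(1-y)$. The minimum of the right side over real $b_1$ is $(1-y)\big(1+\ln\kappa_0-\ln(1-y)\big)$, and $1+\ln\kappa_0>0.212$. So it suffices to show that

$$D(y)=(1-y)\big(0.212-\ln(1-y)\big)+y\ln y-0.405\,y^2$$

is positive on $(0,0.546]$.

The second derivative $D''(y)=1/y-1/(1-y)-0.81$ is decreasing and vanishes at a point $\bar y\in(0.40,0.41)$. Direct evaluation gives

$$D(0.315)>0.0003,\qquad|D'(0.315)|<0.0007,\qquad D(0.546)>0.003.$$

On $(0,\bar y]$ the function $D$ is convex, so $D\ge0.0003-0.0007\times0.315>0$. On $[\bar y,0.546]$ it is concave and positive at both ends. Hence $\kappa\le0.4548$.

*Step 4: part (iv).* Let $N\ge500$. Every Neutral, Bell or Steep OPC is concave on $[0,1/2]$. For $p=9.1/N$ we have $R\ge27$, and Eq. 6 gives

$$\mathcal E_1(J)\le\frac{0.4548+e^{-11}}{9.1}<0.05.$$

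For $p=9/N$ and a Neutral OPC, Eq. 14 and Lemma 2 give $\mathcal E_1(J)\ge0.4515/9>0.05$. $\square$

## A.9 Proof of Corollary 1

Restricting the noise preserves all upper bounds on the error. By Lemma 2, a lower bound is preserved if the noise used to prove it has level less than $\sigma$.

(a) The noise in Eq. 10 has level $\sqrt{a(1-a)}\,\Delta/r\le\Delta/(2r)$. We always have $\Delta\le r$, and $\Delta\le pr$ if $J$ is convex.

(b) The level of the noise in the proof of Theorem 1(iii) tends to 0.

(c) The noise in Eq. 14 lies in $[p,5p]$, so its level is at most $2p=18/N$. $\square$

## A.10 Proof of Theorem 4

We use the classical decomposition of a uniform variable into a shorter uniform variable and an independent lattice variable (see Lewis 1967).

Fix an affine $J$ with slope $\lambda>0$, extended to the whole line. Fix an admissible noise $W$ and a design $\alpha<p$. Let $\pi$ be the acceptance probability in this problem. For $c\ge0$ with $\alpha+c>0$, put

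$$\gamma=\frac{\alpha+c}{1+c},\qquad k=\lceil p/\gamma\rceil.$$

Define a second problem by

$$J'(\theta)=J\Big(-c+\frac{(1+c)\theta}k\Big),\qquad W'=W+\frac{\lambda(1+c)}k\,\xi,\qquad\theta_H'=k\gamma,$$

where $\xi$ is uniform on $\{0,\dots,k-1\}$ and independent of $W$.

The OPC $J'$ is Neutral and the noise $W'$ is admissible. Also $p\le\theta_H'\le1$. Indeed, either $k=1$ and $p\le\gamma\le1$, or $\gamma<p$ and $p\le k\gamma<2p$. So in the second problem the test accepts with probability at most $\beta_0$.

In the second problem, a uniform sample $U$ is observed as $J(Y)+W$, where

$$Y=-c+\frac{(1+c)(U+\xi)}k$$

is uniform on $[-c,1]$. When its own $\xi$ is 0, the heuristic design is observed as $J(\alpha)+W$.

Consider the event that the heuristic design has $\xi=0$ and that all $N$ samples have $Y\ge0$. Its probability is $k^{-1}(1+c)^{-N}$. Conditional on it, the observations have exactly the same joint distribution as in the first problem. Therefore

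$$\pi\le\beta_0\,k\,(1+c)^N.$$

If $\alpha>0$, the choice $c=0$ gives $\pi\le\beta_0\lceil p/\alpha\rceil$. The choice $c=1/N$ gives $\gamma\ge1/(N+1)$ and $(1+c)^N<e$, so $\pi\le e\beta_0\lceil(N+1)p\rceil$. $\square$
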